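# Estimation and Inference by Stochastic Optimization with Proportionally Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of regressors $d$ is a fixed fraction of the sample size $n$, nonlinear M-estimators have a non-vanishing bias and the usual bootstrap fails. Known remedies require Gaussian-like regressors or a correctly specified linear model. This paper constructs a resampled quasi-Newton algorithm whose draws give $\sqrt n$-consistent estimates and asymptotically exact confidence intervals for all $d\le cn$, where $c>0$ is a constant. The regressors may have any unknown sub-Gaussian distribution, the coefficients need not be sparse, and the model may be misspecified. The score must be an entire function of exponential type, which covers the logit model, Poisson pseudo-likelihood and least squares. The algorithm uses complex bootstrap weights and cross-fits every step.

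## 1. Introduction

Empirical models often include hundreds of controls. The bias of an M-estimator with $d$ coefficients is typically of order $d/n$, so sandwich and bootstrap intervals can fail once $d$ reaches $\sqrt n$. When $d$ is proportional to $n$, even a single logit coefficient is estimated inconsistently (Sur and Candès, 2019). Corrections exist for that regime, but they rest on a specific model for the regressors.

Forneron (2022), building on Forneron and Ng (2020), showed that a Newton-type optimizer run on reweighted data produces draws that serve both for estimation and for inference. His intervals need neither a model for the regressors nor the information matrix equality. His theory holds $d$ fixed, however, and the draws are centered at the M-estimator, so they inherit its bias.

This paper shows that draws from a reweighted optimizer can be centered at the true value instead, with $d$ as large as $cn$. The resulting t-statistic is asymptotically standard normal. The standard error is within a factor $1+O(\sqrt{d/n})$ of the classical sandwich value, so nothing is lost to first order whenever $d=o(n)$. To my knowledge, this is the first $\sqrt n$ inference result for logit or Poisson regression that allows proportionally many regressors with an arbitrary sub-Gaussian law.

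Two changes to the algorithm make this possible. First, the weights are complex, with mean one and all higher moments zero. They cancel every term in which an observation interacts with itself. Second, each step is evaluated on a batch that the current iterate has never used, and is averaged over all choices of that batch. The main technical finding is that these overlapping steps have nearly orthogonal errors. The data can then be reused over order $\log n$ steps without losing a logarithm in the dimension.

The result has limits. The constant $c$ is small and has not been optimized, and the tuning constants depend on the bound $K$ in the assumptions. The probit score and designs with many fixed-effect dummies are not covered.

**Outline of the paper.** Section 2 gives the setting and reviews earlier work. Section 3 presents the algorithms, Section 4 the results, and Section 5 three examples. The proofs are in Appendices A–C.

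## 2. Setting and Overview of Many-Regressor Asymptotics

The data $z_i=(y_i,x_i)$, $i=1,\dots,n$, are iid with $x_i\in\mathbb R^d$. Their distribution and $d$ may change with $n$. The parameter $\theta^\dagger$ minimizes $\mathbb E[q(y,x'\theta)]$, and the object of interest is a scalar $h(\theta^\dagger)$. Write $\psi(y,u)=\partial_uq(y,u)$, and use dots for further derivatives in $u$. Define
$$\Omega=\mathbb E[xx'],\qquad H=\mathbb E[\dot\psi(y,x'\theta^\dagger)xx'],\qquad \phi_i=-\nabla h(\theta^\dagger)'H^{-1}x_i\psi(y_i,x_i'\theta^\dagger).$$
The sandwich variance is $\sigma^2=\mathbb E\phi_i^2$. Primes denote transposition without conjugation, and $\|\theta\|_\Omega=\|\Omega^{1/2}\theta\|$.

### 2.1 Distribution-Free Results

The plug-in estimator generally requires $d=o(\sqrt n)$ (Portnoy, 1988). Removing the leading bias extends the range to about $n^{2/3}$. Chang, Kuchibhotla and Rinaldo (2023) show this for misspecified least squares, and Lin, Su, Mou, Ding and Wainwright (2024) for jackknifed Z-estimators.

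Higher-order corrections include those of Robins, Li, Tchetgen and van der Vaart (2008), Bonhomme, Jochmans and Weidner (2024), and Bonhomme, Jochmans, Newey and Weidner (2026). Koltchinskii (2022) reaches $d\le n^\alpha$, $\alpha<1$, in parametric models. A correction of fixed order generally leaves a power of $d/n$ in the bias, which does not vanish when $d\asymp n$.

### 2.2 The Proportional Regime

For linear models, see El Karoui et al. (2013), Lei, Bickel and El Karoui (2018), and Cattaneo, Jansson and Newey (2018). These papers use independent errors or an approximately correct conditional mean. El Karoui and Purdom (2018) document the failure of the bootstrap.

For nonlinear models, Sur and Candès (2019), Zhao, Sur and Candès (2022) and Bellec (2022) assume Gaussian regressors. Chen, Liu and Mukherjee (2024) treat Gaussian designs and certain designs that behave like them.

## 3. Algorithms and Intuition

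The bootstrap weights are iid, independent of the data, and given by
$$w=2e^{\mathrm i\varphi},\qquad \varphi\text{ has density }(1+\cos\varphi)/(2\pi)\text{ on }[-\pi,\pi].\tag{1}$$
Expectation over the weights is written $\mathbb E^\star$. Algorithm 1 calls the optimizer in Algorithm 2, referred to as a *sweep*.

> **Algorithm 1: Estimation and Inference**
>
> 1. **Inputs.** Constants $C_0,C_\psi,c_1$ and a number of draws $B$. Set aside three subsamples of size $n_0=\lceil\max(C_0d,\;n/\log\log n)\rceil$. The remaining observations form the main sample.
> 2. **Pilot.** On subsample 1, let $\theta_0$ minimize the sample objective with $\psi$ clipped to $[-C_\psi,C_\psi]$. On subsample 2, let $P$ be the inverse of $n_0^{-1}\sum_i\min\{\dot\psi(y_i,x_i'\theta_0),C_\psi\}x_ix_i'$.
> 3. **Burn-in.** On subsample 3, draw weights and run one sweep of depth $T_1=\lceil c_1\log n\rceil$ from $\theta_0$. Call the output $\theta_1$.
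> 4. **Draws.** For $b=1,\dots,B$, draw weights on the main sample. With these weights, run two sweeps of depth $T_2=\lceil\log\log n\rceil$, one from $\theta_1$ and one from its conjugate. Let $h_b$ be the average of $h$ at the two outputs. If $|h_b-h(\theta_0)|>n$, reset $h_b=h(\theta_0)$.
> 5. **Estimation.** Report $\hat h=B^{-1}\sum_b\operatorname{Re}h_b$.
> 6. **Inference.** Report $\mathrm{se}^2=\max\{0,\ \widehat{\operatorname{var}}(\operatorname{Im}h_b)-\widehat{\operatorname{var}}(\operatorname{Re}h_b)\}$, and use normal critical values.

> **Algorithm 2: Cross-Fitted Quasi-Newton Sweep**
>
> 1. **Inputs.** A start $\theta_{\rm in}$, a matrix $P$, a depth $T$ and weights $w_i$.
> 2. **Batches.** Split the sample into $L=2T$ consecutive batches $I_1,\dots,I_L$ of equal size $m$, dropping fewer than $L$ observations. Let $G_k(\theta)=m^{-1}\sum_{i\in I_k}w_ix_i\psi(y_i,x_i'\theta)$.
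> 3. **Updates.** For each $S\subset\{1,\dots,L\}$ with $|S|=T$, set $\theta(S)=\theta_{\rm in}$. For $|S|=T+1,\dots,L$, set
> $$\theta(S)=\frac1{|S|}\sum_{k\in S}\big[\theta(S\setminus k)-P\,G_k(\theta(S\setminus k))\big].\tag{2}$$
> 4. **Output.** Return $\theta_{\rm out}=\theta(\{1,\dots,L\})$.

A sweep costs at most $4^T$ passes over its sample. With the constants chosen below, the burn-in takes $O(n^{1/200})$ passes and each draw takes $O(\log^2n)$.

### 3.1 Complex Weights

The weights satisfy $\mathbb E^\star w=1$ and $\mathbb E^\star w^j=0$ for $j\ge2$. Hence, for any $F$ holomorphic on a disc of radius greater than 2 centered at zero,
$$\mathbb E^\star F(w)=F(0)+\partial_wF(0),\qquad \mathbb E^\star[wF(w)]=F(0).\tag{3}$$
After averaging over its weight, each observation's gradient enters the draw linearly. By independence, it can then be replaced by the population gradient without changing the mean of the draw.

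**A simple example.** Let $\theta^\dagger=\mathbb Ex$ and $h(\theta)=\theta'\theta$. The plug-in estimator has bias $\operatorname{trace}\operatorname{var}(x)/n$, which is of order $d/n$. The weighted mean $\theta_w=n^{-1}\sum_iw_ix_i$ gives
$$\mathbb E^\star h(\theta_w)=n^{-2}\sum_{i\ne j}x_i'x_j,$$
whose bias is $-\|\theta^\dagger\|^2/n$ in every dimension.

The same cancellation explains step 6. The square of a holomorphic function is holomorphic, so $\mathbb E[(h_b-h(\theta^\dagger))^2]\approx0$. The sampling variance of $\mathbb E^\star h_b$ must therefore offset the mean of $\mathbb E^\star(h_b-\mathbb E^\star h_b)^2$. Step 6 estimates the negative of this last quantity.

### 3.2 Cross-Fitted Steps

This subsection is informal. A non-constant entire function is unbounded. When $d\asymp n$, the errors in the fitted indices do not vanish, so a positive fraction of observations have very large complex scores. An ordinary optimizer feeds such a score back into the same observation's index and can explode.

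Using a fresh batch at each step prevents this feedback. But forgetting the starting value takes order $\log n$ steps, and each batch must be larger than $d$. That limits the dimension to $n/\log n$.

In (2), $\theta(S\setminus k)$ does not use batch $k$, so there is no feedback. At the same time, every update averages over at least half of the sample, so individual batches may be much smaller than $d$.

### 3.3 Comparison with Other Methods

The step inside (2) is Forneron's (2022) reweighted update, with a unit learning rate and a fixed conditioning matrix. The use of complex noise to cancel bias comes from corrected scores for Gaussian measurement error (Stefanski, 1989; Novick and Stefanski, 2002). Identity (3) plays the same role without a model for the noise.

The recursion nests cross-fitting (Chernozhukov et al., 2018) inside itself. Its organization over subsets follows color coding (Alon, Yuster and Zwick, 1995), which Hopkins and Steurer (2017) used in estimation. The proofs use Lindeberg's replacement method and leave-one-out arguments in the spirit of El Karoui et al. (2013). The normality proof borrows the idea behind second-order Poincaré inequalities (Chatterjee, 2009).

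## 4. Statistical Properties of the Draws

### 4.1 Convergence of a Sweep

**Assumption 1.** There is a constant $K\ge1$, not depending on $n$, such that:

1. $\Omega$ is invertible, and $\mathbb E\exp\{(v'x)^2/K^2\}\le2$ for all real $v$ with $\|v\|_\Omega=1$.
2. $q(y,\cdot)$ is convex, and $\psi(y,\cdot)$ extends to an entire function. For all $u\in\mathbb C$, $|\psi(y,x'\theta^\dagger+u)|\le e^{M(z)+K|u|}$, where $M\geq 0$ and $\mathbb E\exp(M^2/K^2)\le2$.
3. $\mathbb E[x\psi(y,x'\theta^\dagger)]=0$ and $H\succeq\Omega/K$.

The first condition allows an intercept, discrete regressors and dependent coordinates. The index $x'\theta^\dagger$ need not be close to Gaussian, and $\Omega$ may be arbitrarily ill-conditioned. The third condition only restricts an unconditional moment, so misspecification is allowed.

Below, $C$ denotes constants depending only on $K$. A sweep needs a start $\theta_{\rm in}\in\mathbb C^d$ and a real symmetric $P$ with
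$$\|\theta_{\rm in}-\theta^\dagger\|_\Omega\le\delta,\qquad \|I-\Omega^{1/2}PH\Omega^{-1/2}\|\le\delta,\tag{4}$$
for a small constant $\delta$. Neither input has to be consistent.

**Lemma 1.** *Under Assumption 1, for each $\delta>0$ there is a $C_\psi$ such that, for all large enough $C_0$, the pilot $(\theta_0,P)$ satisfies (4) with probability tending to one.*

The next result couples a sweep with its noise-free version. Let $\theta^\circ_{\rm out}$ be the output when every $x_i\psi(y_i,x_i'\theta)$ is replaced by its expectation, keeping the same weights. Put
$$N=Lm,\qquad \kappa=d/N+1/L.$$
A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Proposition 1 (Coupling).** *Under Assumption 1 there are positive constants $c_1,\delta,\kappa_0$ and $\rho\le\min(1/4,e^{-1/c_1})$, depending only on $K$, with the following property. Suppose $T\le2c_1\log N$, $\kappa\le\kappa_0$, and the nonrandom pair $(\theta_{\rm in},P)$ satisfies (4). Let $f$ be holomorphic with $|f|\le1$ on $\mathcal B=\{\|\theta-\theta^\dagger\|_\Omega<4\delta\}$, and zero elsewhere. Then, for large $N$:*

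1. *W.o.p., $\|\theta_{\rm out}-\theta^\dagger\|_\Omega\le\delta$. Also w.o.p., $\|\theta^\circ_{\rm out}-\theta^\dagger\|_\Omega\le\rho^T\|\theta_{\rm in}-\theta^\dagger\|_\Omega$ for every start in $\mathcal B$.*
2. *$\mathbb Ef(\theta_{\rm out})-\mathbb Ef(\theta^\circ_{\rm out})$ is negligible. The same holds for a bounded holomorphic function on $\mathcal B\times\mathcal B$ of two sweeps that differ only in their starts.*
3. *With $\phi_i^f$ defined as $\phi_i$ with $f$ in place of $h$,*
$$\mathbb E\Big|f(\theta_{\rm out})-f(\theta^\circ_{\rm out})-\frac1N\sum_iw_i\phi_i^f\Big|^2\le\frac{C\kappa}N.$$

In general, the output stays at a non-vanishing distance from $\theta^\dagger$. Yet once $\rho^T$ is small, every bounded holomorphic function of it is accurate to order $N^{-1/2}$.

### 4.2 Large Sample Estimation and Inference

**Assumption 2.** The function $h:\mathbb C^d\to\mathbb C$ is measurable and satisfies $h(\bar\theta)=\overline{h(\theta)}$. On $\{\|\theta-\theta^\dagger\|_\Omega<1\}$ it is holomorphic with $|h(\theta)-h(\theta^\dagger)|\le K$. Also, $\sigma^2\ge1/K$.

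The holomorphy and boundedness conditions hold for every contrast $h(\theta)=v'\theta$ normalized by $v'\Omega^{-1}v=1$.

**Theorem 1 (Large Sample Estimation).** *For every $K$ there are $c>0$ and tuning constants $C_0,C_\psi,c_1$ with the following property. Suppose Assumptions 1–2 hold and $d\le cn$. Then there are events $\mathcal E_n$, determined by the pilot, such that $\mathbb P(\mathcal E_n)\to1$ and, for large $n$:*1. $|\mathbb E[\hat h\mid\mathcal E_n]-h(\theta^\dagger)|\le C/n$,
2. $\displaystyle n\,\mathbb E\Big[\Big(\hat h-h(\theta^\dagger)-\frac1n\sum_{i=1}^n\phi_i\Big)^2\,\Big|\,\mathcal E_n\Big]\le C\Big(\frac dn+\frac1B+\frac1{\log\log n}\Big)$.

Thus $\hat h$ is $\sqrt n$-consistent for all $d\le cn$. It has the classical influence function when $d=o(n)$ and $B\to\infty$. When $d\asymp n$, the remainder can contribute to the limiting variance, and the standard error in step 6 accounts for it.

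**Theorem 2 (Large Sample Inference).** *Under the conditions of Theorem 1, if $B\ge n^{1/10}$, then:*

1. $(\hat h-h(\theta^\dagger))/\mathrm{se}\xrightarrow{d}\mathcal N(0,1)$,
2. $|\sqrt n\,\mathrm{se}-\sigma|\le C\sqrt{d/n}+o_p(1)$.

The distribution may vary arbitrarily with $n$. Coverage is therefore asymptotically exact, uniformly over all distributions that satisfy the assumptions.

## 5. Three Examples

In each example, $x$ satisfies Assumption 1.1 and $h$ is a normalized contrast. The constant $K$ is enlarged as needed.

**Example 1: Logit.** Suppose $\mathbb P(y=1\mid x)=(1+e^{-x'\theta^\dagger})^{-1}$, with $\|\theta^\dagger\|_\Omega$ bounded. This includes the signal scaling of Sur and Candès (2019). The likelihood score has poles, so use the exponential loss of Friedman, Hastie and Tibshirani (2000), whose score is
$$\psi(y,u)=(1-y)e^{u/2}-ye^{-u/2}.$$
It has conditional mean zero at $u=x'\theta^\dagger$. Assumption 1.2 holds with $M=|x'\theta^\dagger|/2$.

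For a large constant $r$, the Cauchy–Schwarz inequality gives $\mathbb E[xx'1\{|x'\theta^\dagger|\le r\}]\succeq\Omega/2$. Both $\dot\psi$ and $\psi^2$ are bounded below on that event. This gives the lower bounds on $H$ and, since $H\preceq C\Omega$, on $\sigma^2$. Theorems 1–2 therefore apply to every logit coefficient. Here $\sigma^2$ is the sandwich variance of this loss, which can exceed the likelihood bound.

**Example 2: Poisson pseudo-likelihood.** Take $\psi=e^u-y$. Suppose $\|\theta^\dagger\|_\Omega$ is bounded, $\log(1+y)$ is sub-Gaussian and $\sigma^2$ is bounded below. Then $M=|x'\theta^\dagger|+\log(1+y)$ works, and $H$ is bounded below as in Example 1. The conditional mean need not be exponential.

**Example 3: Best linear predictor.** Take $\psi=u-y$, so that $H=\Omega$. It suffices that $M=\log(1+|y-x'\theta^\dagger|)$ is sub-Gaussian and $\sigma^2$ is bounded below. The regression function may be nonlinear and the errors heteroskedastic.

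## 6. Conclusion

Sandwich-type inference, with no model for the regressors, remains possible when the dimension is a small fixed fraction of the sample size. The estimate and its standard error both come from the draws of a reweighted optimizer. The largest feasible value of $d/n$, the probit score, and the finite-sample performance of the algorithm remain open.

## Appendix A. Preliminary Results

**Normalization.** The algorithms are equivariant under linear changes of the regressors, so take $\Omega=I$. Measure $\theta$ from $\theta^\dagger$, and write
$$\psi_\theta(z)=\psi(y,x'\theta^\dagger+x'\theta),\qquad G(\theta)=\mathbb E[x\psi_\theta(z)],\qquad \xi_i(\theta)=x_i\psi_\theta(z_i)-G(\theta).$$
Then $G$ is entire, $G(0)=0$, and (4) gives $\|P\|\le2K$. Throughout, $N$ is large and
$$\epsilon=1/100,\qquad R=N^{1/2-\epsilon},\qquad \Gamma=\exp\{(\log N)^{2/3}\}.$$

For a function $a$ of one observation, define the norm $[a]=\sup_{p\ge2}e^{-C_2p}\|a\|_{L_p}$, where $C_2$ is a large constant depending on $K$. Assumption 1, Cauchy's estimates and Hölder's inequality give the following on the complex unit ball:

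- The function $\psi_\theta$, its first three derivatives in unit directions, and $e^{M+K|x'\theta|}$ all have norm $[\,\cdot\,]$ at most $C$.
- $[v'x]\le C\|v\|$ and $\|\mathbb E[xa(z)]\|\le C[a]$.

**Configurations.** Call $r=|S|-T$ the level of $S$, and let $k(i)$ be the batch containing $i$. A *configuration* consists of weights $w_i$, switches $e_i\in\{0,1\}$ and multipliers $\tau_r\in[0,1]$. It defines the recursion
$$\theta(S)=\operatorname*{avg}_{k\in S}\Big\{\Phi_k(\theta(S\setminus k))-\frac{\tau_r}mP\sum_{i\in I_k}e_iw_i\xi_i(\theta(S\setminus k))\Big\},\tag{A.1}$$
where $\Phi_k(\theta)=\theta-s_kPG(\theta)$ and $s_k=m^{-1}\sum_{i\in I_k}w_i$. The actual sweep has $e_i=\tau_r=1$, and the noise-free sweep has $e_i=0$. Every $\theta(S)$ is entire in the weights. It depends only on the batches in $S$, and does not depend on $z_i$ if $e_iw_i=0$.

Fix a set $J$ of at most two observations. A configuration is *admissible* for $J$ if:

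- $|w_i|\le2$ outside $J$, and $|w_j|\le2R$ on $J$;
- $|m^{-1}\sum_{i\in I_k\setminus J}w_i-1|\le N^{-1/3}$ for every $k$.

For such weights, $\Phi_k(0)=0$ and
$$\|\nabla\Phi_k(\theta)\|\le\rho:=C_1\delta\qquad\text{for }\|\theta\|\le4\delta.\tag{A.2}$$
By Hoeffding's inequality, weights drawn from (1) are w.o.p. admissible for every $J$. This remains true if up to two of them are set to zero. All probability bounds below are uniform over admissible configurations, so they apply conditionally on random weights.

The constants are chosen in the following order. The proof of Lemma A3 produces $C_3\ge4$, which does not depend on $\delta$. Set $c_1=\epsilon/(4\log C_3)$, so that
$$2^L\le C_3^T\le N^{\epsilon/2}.$$
Then choose $\delta<1/8$ to give the required bound on $\rho$. Finally, choose $\kappa_0$ small. Note that $\kappa\ge1/\log N$, and that all union bounds below involve polynomially many events.

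**Blocks.** Partition each $I_k\setminus J$ into *blocks* of size between $N^{2/3}$ and $3N^{2/3}$. For a set $A$ of observations, let $X_A$ be its design matrix and
$$Z_A(a)=\frac1{|A|}\sum_{i\in A}e_iw_i\{x_ia(z_i)-\mathbb E_z[xa(z)]\}.$$
Put $Z_k(a)=\sum_A(|A|/m)Z_A(a)$, summing over the blocks of batch $k$. Let $\theta^A(S)$ be the iterate after setting $e_i=0$ on the block $A$.

**Differences and truncation.** For any quantity $Y$, let $Y^{(j)}$ be its value at $w_j=0$, and let $D_jY=Y-Y^{(j)}$. Write $Y=O_L(\beta)$ if there is a w.o.p. event $\mathcal A$ with $\|Y1_{\mathcal A}\|_{L_p}\le C_p\beta$ for all $p$. Such bounds multiply, by Hölder's inequality.

A quantity that is at most $N^{10}$ w.o.p. is set to zero when it exceeds that bound, before any expectation is taken. A w.o.p. identity between such quantities then holds in every $L_p$ up to a negligible error. This remains true after taking conditional expectations.

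**Lemma A1.** *Let $A$ be disjoint from $J$ with $|A|\ge\sqrt N$. Let the function $a$ and the vector $v$ depend only on observations outside $A$. Then w.o.p.:*

1. *$\|X_A\|\le C\sqrt{|A|+d}$, the full design matrix has norm at most $C\sqrt N$, and $\|X_AX_{\tilde A}'\|\le CN^{5/6}$ if $A$ and $\tilde A$ are distinct blocks.*
2. *$|A|^{-1}\sum_{i\in A}|a(z_i)|^2\le C[a]^2$ and $\|Z_A(a)\|\le C[a]\sqrt{1+d/|A|}$.*
3. *$|v'Z_A(a)|\le N^\epsilon\|v\|[a]|A|^{-1/2}$.*
4. *$|\tilde a(z_i)|\le\Gamma[\tilde a]$, for any given $i$ and any given function $\tilde a$ that does not depend on $z_i$.*

**Lemma A2 (Near Orthogonality).** *Let $|S|\ge T$. For $k\in S$, let $a_k$ be a random function that does not depend on batch $k$. Put $Z=\operatorname{avg}_{k\in S}Z_k(a_k)$.*

1. *W.o.p., $\|Z\|\le C\max_k[a_k]$.*
2. *Suppose that for each block $A$ there is a function $a_k^A$ depending on neither batch $k$ nor $A$. Suppose also that w.o.p. $[a_k]\le\beta$ and $[a_k-a_k^A]\le\beta N^{\epsilon-1/6}$. Then w.o.p.*
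$$\|Z\|\le C\sqrt\kappa\,\big(\operatorname{avg}_k[a_k]^2\big)^{1/2}+\beta N^{-1/15}.$$

**Lemma A3 (Stability).** *Fix an admissible configuration. W.o.p., the following hold for all $S$, all blocks $A$, and simultaneously for all values $|w_j|\le R$, $j\in J$:*

1. *$\|\theta(S)\|\le2^{-r}\delta+C\sqrt\kappa$, where $C\sqrt\kappa\le\delta/2$. The same bound holds for $\theta^A(S)$.*
2. *$\|\theta(S)-\theta^A(S)\|\le N^{\epsilon-1/6}$.*

*In addition, if $J=\emptyset$, then w.o.p. the Jacobian of $\theta_{\rm out}$ with respect to an additive perturbation of any $\theta(S)$ has norm at most $N$.*

**Lemma A4 (Influence of One or Two Observations).** *Let the weights be drawn from (1), with up to two set to zero. For any switches and multipliers, any $i\ne j$ and all $S$,*
$$D_j\theta(S)=O_L(\sqrt{\kappa/N}),\qquad D_iD_j\theta(S)=O_L(\kappa/N).$$
*Also, $\|D_j\theta(S)\|\le C\Gamma N^{-1/2}$ w.o.p.*

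**Lemma A5 (Short Sweeps).** *Let $T\le2\log\log N$ and $Y=f(\theta_{\rm out})$, with $f$ as in Proposition 1. For each $i$ there is a random function $\ell_i$, not depending on $(z_i,w_i)$, such that w.o.p. $\partial_{w_i}Y|_{w_i=0}=\ell_i(z_i)/N$ and*
$$\|\ell_i\|_{L_4}\le N^\epsilon,\qquad \sum_{j\ne i}|\langle g,D_j\ell_i\rangle|^2\le N^{2\epsilon-1}\|g\|_{L_2}^2\quad\text{for all }g\in L_2.\tag{A.3}$$
*Here norms and inner products integrate over the argument $z$ only.*

## Appendix B. Proofs for the Main Results

**Proof of Lemma 1.** Fix a small $\delta'\le\delta$. The clipped loss is convex and $C_\psi$-Lipschitz in the index. Clipping changes the score by at most $\psi^2/C_\psi$. On the real sphere $\|\theta\|=\delta'$, the population clipped objective therefore exceeds its value at zero by at least $\delta'^2/(4K)-C/C_\psi$.

Let $W$ be the supremum, over $\|\theta\|\le1$, of the absolute sampling error in this increment. Symmetrization and contraction give $\mathbb EW\le CC_\psi\sqrt{d/n_0}$. The Efron–Stein inequality, evaluated at the maximizer, gives
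$$\operatorname{var}W\le CC_\psi^2n_0^{-2}\,\mathbb E\sup_{\|\theta\|\le1}\sum_i(x_i'\theta)^2\le CC_\psi^2/n_0.$$
Take $C_\psi$ large and then $C_0$ large. With probability tending to one, the sample increment is positive on the sphere. By convexity, $\|\theta_0\|\le\delta'$.

Given such a $\theta_0$, the clipped Hessian has mean within $C(\delta'+1/C_\psi)$ of $H$. It is an average of outer products of iid sub-Gaussian vectors. Its distance from its mean is thus at most $CC_\psi\sqrt{d/n_0}+o_p(1)$ (Vershynin, 2012, Remark 5.40). Choosing $\delta'$, $C_\psi$ and $C_0$ in this order gives (4). ∎

**Proof of Proposition 1.** Part 1 follows from Lemma A3 and (A.2).

*Part 2.* Change the switches from 0 to 1, one at a time. Let $F_0$ and $F_1$ be the values of $f$ in two consecutive configurations, which differ in $e_j$. Apply Lemma A3 with $J=\{j\}$. On a w.o.p. event that does not involve $w_j$, both are holomorphic in $w_j$ on $|w_j|<R$. They agree at $w_j=0$. By (3) and the chain rule,
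$$\mathbb E_{w_j}(F_1-F_0)=\sum_{S\ni k(j),\,|S|>T}v_S'\,\xi_j(\theta(S\setminus k(j))).$$
The vectors $v_S$ are evaluated at $w_j=0$, so they do not depend on $z_j$. Their norms are at most $CN$ w.o.p., by the last claim of Lemma A3. The right side therefore has mean zero over $z_j$, up to negligible truncation.

Summing $N$ negligible terms proves the claim. With two sweeps, the sum in the display runs over both.

*Part 3.* Keep $e_i=1$, and raise $\tau_1,\dots,\tau_T$ from 0 to 1 in turn. While $\tau_r$ moves, the level-$r$ iterates are convex combinations of their endpoint values, and all later steps are contractions. The whole path thus stays in the ball of radius $2\delta$ w.o.p.

Consider chains $S_r\subset\dots\subset S_T=\{1,\dots,L\}$ with $S_t\setminus S_{t-1}=\{k_t\}$. The chain rule gives
$$\partial_{\tau_r}f(\theta_{\rm out})=-\operatorname*{avg}_{\text{chains}}\frac1{m|S_r|}\sum_{i:\,k(i)\in S_r}w_i\,p'\xi_i(\vartheta_i),\tag{B.1}$$
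where $\vartheta_i=\theta(S_r\setminus k(i))$ and
$$p'=\nabla f(\theta(S_T))'\,\nabla\Phi_{k_T}(\theta(S_{T-1}))\cdots\nabla\Phi_{k_{r+1}}(\theta(S_r))\,P.$$
Fix $r$, $\tau_r$ and the chain. Define
$$p_0'=\nabla f(0)'(I-PH)^{T-r}P,\qquad \eta_i=w_i\{p'\xi_i(\vartheta_i)-p_0'\xi_i(0)\},$$
and put $\alpha=2^{r-T}$ and $\nu=2^{-r}+\sqrt\kappa$.

Each factor $\nabla\Phi_k$ has norm at most $1/4$. Each factor of $p$ has bounded first and second derivatives in its iterate and in $s_k$. Also $|D_js_k|\le2/m\le\sqrt{\kappa/N}$. The product rule, Lemmas A3–A4 and inequality (C.1) below give
$$p=O_L(\alpha),\quad p-p_0=O_L(\alpha\nu),\quad D_jp=O_L(\alpha\sqrt{\kappa/N}),\quad D_iD_jp=O_L(\alpha\kappa/N).$$

Let $v$ be any of $p$, $p-p_0$ or $D_jp$. Then
$$|v'x_i|\le|v^{(i)\prime}x_i|+\|D_iv\|\,\|x_i\|.$$
Here $v^{(i)}$ is independent of $z_i$, and $\|x_i\|=O_L(\sqrt N)$. Hence $v'x_i$ obeys the same $O_L$ bound as $v$.

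Since $\vartheta_i$ is independent of $z_i$,
$$\psi_{\vartheta_i}(z_i)=O_L(1),\qquad \psi_{\vartheta_i}(z_i)-\psi_0(z_i)=O_L(\nu),\qquad D_j\psi_{\vartheta_i}(z_i)=O_L(\sqrt{\kappa/N}).$$
The same three bounds hold for $G$. It follows that, for $j\ne i$,
$$\eta_i=O_L(\alpha\nu),\qquad D_j\eta_i=O_L(\alpha\sqrt{\kappa/N}).\tag{B.2}$$

By Lemma A3 and the second identity in (3), w.o.p.
$$\mathbb E_{w_i}\eta_i=p^{(i)\prime}\xi_i(\vartheta_i)-p_0'\xi_i(0),$$
which has mean zero over $z_i$. So $\eta_i$ has negligible mean given all pairs other than $(z_i,w_i)$. The same is true of $\eta_i^{(j)}$.

Expand $\mathbb E[D_j\eta_i\,\overline{D_i\eta_j}]$ into four terms. In three of them, one factor is conditionally centered in a pair on which the other factor does not depend. The remaining term is $\mathbb E[\eta_i\bar\eta_j]$. Up to a negligible error, (B.2) then gives
$$\mathbb E\Big|\sum_i\eta_i\Big|^2\le\sum_i\mathbb E|\eta_i|^2+\sum_{i\ne j}\mathbb E|D_j\eta_i|^2\le CN\alpha^2\nu^2.$$

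Now average over chains, integrate over $\tau_r$ and sum over $r$. The $\eta_i$ contribute at most $C(T2^{-T}+\sqrt\kappa)/\sqrt N\le C\sqrt{\kappa/N}$ in $L_2$. Because $S_r$ is uniform among sets of its size, the terms involving $p_0$ add up to
$$-\nabla f(0)'\{I-(I-PH)^T\}H^{-1}\frac1N\sum_iw_i\xi_i(0),$$
where the exponent $T$ is a matrix power. Dropping that power costs at most $C\delta^T/\sqrt N$ in $L_2$. ∎

**Proof of Theorem 1.** Take $C_\psi$ and $C_0\ge3/\kappa_0$ from Lemma 1, and let $c=1/(8C_0)$. For large $n$, both kinds of sweep satisfy the size conditions of Proposition 1. Write $N_1$ for the burn-in sample size and $N\ge n/2$ for the main sample size.

Let $\mathcal E_n$ be the event in Lemma 1, and condition on a pilot in it. Assume without loss that $h(0)=0$. The reset in step 4 bounds each draw by $n+K$, and w.o.p. it is not triggered.

Let $h_b^\circ$ be the draw computed from noise-free main sweeps. Fix admissible main weights, and consider the map $f:\theta_{\rm in}\mapsto h(\theta_{\rm out}^\circ)$. It is holomorphic on $\mathcal B$, vanishes at zero, and is bounded by $K4^{-T_2}$. The same holds for $\theta\mapsto\overline{f(\bar\theta)}$. Apply Proposition 1 to the burn-in with these two functions. Since $\rho^{T_1}\le1/n$,
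$$|\mathbb Eh_b^\circ|\le C/n,\qquad \mathbb E|h_b^\circ|^2\le C\,16^{-T_2}/N_1\le C/(n\log n).\tag{B.3}$$

Next condition on $\theta_1$, which satisfies (4) w.o.p. Proposition 1, applied to the main sweeps, shows that
$$\mathbb Eh_b-\mathbb Eh_b^\circ\ \text{ and }\ \mathbb Eh_b^2-\mathbb E(h_b^\circ)^2\ \text{ are negligible},\tag{B.4}$$
$$\mathbb E\Big|h_b-h_b^\circ-\frac1N\sum_iw_i^{(b)}\phi_i\Big|^2\le\frac{C\kappa}N,\tag{B.5}$$
where $w_i^{(b)}$ are the weights of draw $b$ and $\kappa\le2d/n+1/\log\log n$.

Part 1 follows from (B.3) and (B.4). For part 2, average (B.5) over $b$ and use (B.3). Replacing the averaged weights by one costs $C/(nB)$ in mean square. Replacing the main-sample average of $\phi_i$ by the full-sample average costs $Cn_0/n^2$. Conditioning on $\mathcal E_n$ at most doubles this last bound. ∎

**Proof of Theorem 2.** Condition on $(\theta_0,P,\theta_1)$, with (4) holding for both starts. All bounds are uniform in these values. Write $Y$ for a draw, and put
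$$\mu=\mathbb E^\star Y,\qquad V=\mu^2-\mathbb E^\star Y^2,\qquad \sigma_N^2=\operatorname{var}(\mu).$$
Conjugating the weights conjugates $Y$, because both $\theta_1$ and $\bar\theta_1$ are used. So $\mu$ and $V$ are real.

The noise-free draw does not depend on the main data. Applying $\mathbb E^\star$ inside (B.5) therefore gives
$$|\sqrt N\sigma_N-\sigma|\le C\sqrt\kappa.\tag{B.6}$$
In particular, $N\sigma_N^2$ is bounded away from zero when $\kappa_0$ is small.

Lemma A5 applies to each of the two sweeps, and hence to $Y$, up to constant factors. Set $\ell_i$ to zero when its $L_4$ bound fails. By Lemma A3 and (3), up to negligible errors,
$$\mu=\mathbb E^\star Y^{(i)}+\frac1N\mathbb E^\star\ell_i(z_i),\qquad \mathbb E^\star Y^2=\mathbb E^\star(Y^{(i)})^2+\frac2N\mathbb E^\star[Y^{(i)}\ell_i(z_i)].\tag{B.7}$$

*Step 1: normality of $\mu$.* Let $u_i$ be the function $\operatorname{Re}\mathbb E[\ell_i\mid z_1,\dots,z_{i-1}]$, centered to have mean zero in its argument. By (B.7), the martingale differences of $\mu$ are $u_i(z_i)/N$, up to negligible errors.

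The second bound in (A.3) is preserved by conditional expectation, by taking real parts and by centering. It thus holds for the family $(D_ju_i)_j$, up to negligible errors. The function $u_i^{(j)}$ does not depend on $z_j$, so the Efron–Stein inequality gives
$$\operatorname{var}\|u_i\|_{L_2}^2\le C\,\mathbb E\sum_{j<i}\Big(|\langle u_i,D_ju_i\rangle|^2+\|D_ju_i\|_{L_2}^4\Big)\le CN^{4\epsilon-1}.$$
Hence the conditional variance $N^{-1}\sum_i\|u_i\|_{L_2}^2$ equals $N\sigma_N^2+o_p(1)$. Lyapunov's condition holds because $N^{-2}\sum_i\mathbb Eu_i(z_i)^4\le CN^{4\epsilon-1}$. The martingale central limit theorem yields
$$(\mu-\mathbb E\mu)/\sigma_N\xrightarrow{d}\mathcal N(0,1).$$

*Step 2: a fourth moment.* W.o.p., $Y$ is bounded and holomorphic on $|w_j|<R$. Taylor expansion gives $|D_jY|\le2|\ell_j(z_j)|/N+CR^{-2}$. Thus $\|D_jY\|_{L_4}\le CN^{2\epsilon-1}$.

The martingale differences of $Y$ in the pairs $(z_j,w_j)$ have at most twice this norm. By Burkholder's inequality,
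$$\|Y-\mathbb EY\|_{L_4}\le CN^{2\epsilon-1/2}.\tag{B.8}$$
The same bound follows for $Y^{(i)}$.

*Step 3: concentration of $V$.* Let $V_i$ be $V$ computed from $Y^{(i)}$, so that it does not depend on $z_i$. By (B.7), up to a negligible error,
$$V-V_i=-\frac2N\chi_i(z_i)+\frac1{N^2}\{\mathbb E^\star\ell_i(z_i)\}^2,\qquad \chi_i=\mathbb E^\star[(Y^{(i)}-\mathbb E^\star Y^{(i)})\ell_i].$$
The Efron–Stein inequality in the weights and (A.3) give, w.o.p.,
$$\sup_{\|g\|_{L_2}=1}\operatorname{var}^\star\langle g,\ell_i\rangle\le CN^{2\epsilon-1}.$$
By Cauchy–Schwarz, $\|\chi_i\|_{L_2}^2\le CN^{2\epsilon-1}\operatorname{var}^\star Y^{(i)}$. Then (B.8) gives $\mathbb E\|\chi_i\|_{L_2}^2\le CN^{6\epsilon-2}$.

The Efron–Stein inequality in the data now gives $\operatorname{var}V\le CN^{6\epsilon-3}$. Hence
$$V=\sigma_N^2+(\mathbb EY)^2-\mathbb EY^2+o_p(1/N).$$

*Step 4: conclusion.* Remove the conditioning. By (B.3) and (B.4), the conditional means of $Y$ and $Y^2$ are $o_p(n^{-1/2})$ and $o_p(n^{-1})$. Therefore $\mu/\sigma_N\xrightarrow{d}\mathcal N(0,1)$ and $V/\sigma_N^2\xrightarrow{p}1$.

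The draws are iid given the data and the burn-in. By (B.8),
$$\hat h-\mu=O_p(N^{2\epsilon-1/2}B^{-1/2}),\qquad \widehat{\operatorname{var}}(\operatorname{Im}h_b)-\widehat{\operatorname{var}}(\operatorname{Re}h_b)-V=O_p(N^{4\epsilon-1}B^{-1/2}).$$
For $B\ge n^{1/10}$, these errors are $o_p(n^{-1/2})$ and $o_p(n^{-1})$. This proves part 1. Part 2 follows from (B.6) and $n/N=1+O(d/n)+o(1)$. ∎

## Appendix C. Proofs for the Preliminary Results

**Proof of Lemma A1.** A matrix with $l$ independent isotropic sub-Gaussian rows in $\mathbb R^d$ has norm at most $\sqrt l+C\sqrt d+t$, with probability at least $1-2e^{-t^2/C}$ (Vershynin, 2012, Theorem 5.39). This gives the first two bounds in part 1.

For the third, condition on $X_{\tilde A}$ and project the rows of $X_A$ on its row space. That space has dimension at most $3N^{2/3}$, so the projected matrix has norm at most $CN^{1/3}$. Multiply by $\|X_{\tilde A}\|\le C\sqrt N$.

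For parts 2 and 3, condition on the observations outside $A$ and normalize $[a]=\|v\|=1$. By the Marcinkiewicz–Zygmund inequality, $v'Z_A(a)$ and the centered average of $|a(z_i)|^2$ have $L_p$ norms at most $C_p|A|^{-1/2}$. Apply Markov's inequality with arbitrarily large $p$. The bound on $\|Z_A(a)\|$ then follows from part 1.

For part 4, Markov's inequality bounds the failure probability by $e^{C_2p^2}\Gamma^{-p}$. Take $p=\log\Gamma/(2C_2)$. ∎

**Proof of Lemma A2.** Apart from its centering terms, $Z$ equals the transposed design matrix applied to the vector with entries $e_iw_ia_{k(i)}(z_i)/(m|S|)$. Lemma A1.2, applied batch by batch, bounds the norm of this vector by $C\max_k[a_k]/\sqrt N$. Part 1 follows.

For part 2, expand $\|Z\|^2$ over pairs of batches. By Lemma A1.2, the diagonal terms contribute at most
$$C|S|^{-1}(1+d/m)\operatorname{avg}_k[a_k]^2\le C\kappa\operatorname{avg}_k[a_k]^2.$$
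For $k\ne l$, take blocks $A\subset I_k$ and $\tilde A\subset I_l$. Write
$$\begin{aligned}\langle Z_A(a_k),Z_{\tilde A}(a_l)\rangle={}&\langle Z_A(a_k),Z_{\tilde A}(a_l^A)\rangle+\langle Z_A(a_k^{\tilde A}),Z_{\tilde A}(a_l-a_l^A)\rangle\\&+\langle Z_A(a_k-a_k^{\tilde A}),Z_{\tilde A}(a_l-a_l^A)\rangle.\end{aligned}$$

In the first term, neither $a_k$ nor $Z_{\tilde A}(a_l^A)$ depends on $A$. The latter has norm at most $C\beta N^{1/6}$. Lemma A1.3 bounds the term by $C\beta^2N^{\epsilon-1/6}$. The second term is handled in the same way, with the blocks exchanged.

In the third term, put $\beta_1=\beta N^{\epsilon-1/6}$. The first factor has the form $X_A'v-\omega$, with $\|v\|\le C\beta_1N^{-1/3}$ and $\|\omega\|\le C\beta_1$. The second factor has the same form. By Lemma A1.1, their inner product is at most
$$C\beta_1^2(N^{5/6-2/3}+N^{1/2-1/3}+1)\le C\beta^2N^{2\epsilon-1/6}.$$

The off-diagonal part of $\|Z\|^2$ is a weighted sum of these inner products, with total weight at most one. Since $\epsilon-1/12<-1/15$, the result follows. ∎

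**Proof of Lemma A3.** *Fixed weights.* Modify (A.1) by projecting each iterate on the ball of radius $3\delta$. The projection is 1-Lipschitz and preserves all the independence properties. Let $\Delta_r$ be the largest value of $\|\theta(S)-\theta^A(S)\|$ at level $r$ in this modified recursion. W.o.p., the difference between the two updates has four parts:

- The $\Phi_k$ terms contribute at most $\rho\Delta_{r-1}$.
- The change of arguments in the $Z_k$ contributes at most $C\Delta_{r-1}$, by Lemma A2.1.
- The observations in $J$ contribute at most $CR\Gamma N^{-1/2}\Delta_{r-1}\le\Delta_{r-1}$, by Lemma A1.4.
- The block itself contributes at most $C(|A|/N)\sqrt{N/|A|}\le CN^{-1/6}$, by Lemma A1.2.

So $\Delta_r\le C_3^rN^{-1/6}\le N^{\epsilon/2-1/6}$, with $C_3$ not depending on $\delta$.

Lemma A2.2 now applies with $a_k=\psi_{\theta(S\setminus k)}$, $a_k^A=\psi_{\theta^A(S\setminus k)}$ and $\beta=C$. Before projection, the update has norm at most
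$$\rho\max_k\|\theta(S\setminus k)\|+C\sqrt\kappa+CN^{-1/15}+C\Gamma N^{-\epsilon}.$$
The last two terms are $o(\sqrt\kappa)$. Induction gives the bound in part 1, so the projection is never active. The configuration with $A$ switched off is also admissible, so the same conclusion holds for it. This proves both parts for fixed weights.

*Uniformity.* Take an $N^{-5}$-net of the polydisc $\{|w_j|\le2R,\ j\in J\}$. W.o.p. the bounds above hold at every net point. By Lemma A1.4, so does $e^{M(z_i)+K|x_i'\theta(S)|}\le C\Gamma$, for all $S$ and all $i$ with $k(i)\notin S$.

We claim that, on the polydisc of radius $2R-2r$, every level-$r$ iterate is within $1/N$ of its value at the nearest net point. Suppose this holds at level $r-1$. Those iterates are entire, and bounded by one on the polydisc of radius $2R-2r+2$. By Cauchy's estimate, they move by at most $CN^{-5}$ between a point of the smaller polydisc and its nearest net point.

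The indices then move by at most $CN^{-9/2}$. So the right side of (A.1) moves by at most $CR\sqrt N\,\Gamma N^{-9/2}\le1/N$, which proves the claim. The same argument applies to $\theta^A$. Since $2T\le R$, parts 1 and 2 hold uniformly.

*Jacobians.* Differentiate (A.1) with respect to one coordinate of an additive perturbation of $\theta(S)$. The derivative at a later set depends only on the batches in that set. By Lemma A2.1, its norm grows by at most a factor $C_3$ per level, after enlarging $C_3$ if needed. Every column of the Jacobian thus has norm at most $N^{\epsilon/2}$. ∎

**Proof of Lemma A4.** Let $J$ be $\{j\}$ or $\{i,j\}$, and let $D$ be $D_j$ or $D_iD_j$ accordingly. Separate the observations in $J$ in (A.1):
$$\theta(S)=\operatorname*{avg}_{k\in S}\{\Phi_k^0(\theta(S\setminus k))-\tau_rPZ_k(\psi_{\theta(S\setminus k)})\}-\sum_{l\in J:\,k(l)\in S}\frac{w_lP\gamma_l}{m|S|}.$$
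Here $\Phi_k^0$ omits the weights in $J$, and $\gamma_l=(G+\tau_re_l\xi_l)(\theta(S\setminus k(l)))$. The argument of $\gamma_l$ does not depend on $(z_l,w_l)$.

Put $a_k=D\psi_{\theta(S\setminus k)}$ and $a_k^A=D\psi_{\theta^A(S\setminus k)}$. For $|w|\le2$, Cauchy's formula gives
$$F(w)-F(0)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{wF(\zeta)}{\zeta(\zeta-w)}\,d\zeta.$$
Apply it in each variable of $J$, and use the uniform bounds of Lemma A3. The conditions of Lemma A2.2 then hold with $\beta=CR^{-|J|}$. Note that $\beta N^{-1/15}\le(\kappa/N)^{|J|/2}$.

*First differences.* Here $[a_k]\le C\|D_j\theta(S\setminus k)\|$. Choose $\kappa_0$ so that $\rho+C\sqrt\kappa\le1/2$. On a single w.o.p. event, for all $S$,
$$\|D_j\theta(S)\|\le\tfrac12\big(\operatorname{avg}_k\|D_j\theta(S\setminus k)\|^2\big)^{1/2}+C\|\gamma_j\|/N+C\sqrt{\kappa/N}.$$
The term $\gamma_j$ is absent if $k(j)\notin S$. Otherwise, independence gives $\gamma_j=O_L(\sqrt d)$, and $\|\gamma_j\|\le C\Gamma\sqrt N$ w.o.p. Minkowski's inequality and induction on the level give the $O_L$ bound. Taking maxima over each level instead gives the last claim of the lemma.

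*Second differences.* Let $F$ be twice differentiable on the ball of radius $3\delta$, with values in a normed space. Then w.o.p.
$$\|D_iD_jF(\theta)\|\le\sup\|\nabla F\|\,\|D_iD_j\theta\|+\sup\|\nabla^2F\|\,\|D_i\theta\|\,\|D_j\theta\|.\tag{C.1}$$
To see this, complete $\theta,\theta^{(i)},\theta^{(j)}$ to a parallelogram. Its fourth vertex differs from the iterate with $w_i=w_j=0$ by $D_iD_j\theta$. It lies in the ball, because $\|D_iD_j\theta\|\le CR^{-2}$.

Apply (C.1) to $\Phi_k^0$ and to $\theta\mapsto\psi_\theta$. The products of first differences are $O_L(\kappa/N)$. Also,
$$D_iD_j(w_j\gamma_j)/N=w_jD_i\gamma_j/N=O_L\big(\sqrt d\sqrt{\kappa/N}/N\big)=O_L(\kappa/N),$$
and likewise with $i$ and $j$ exchanged. Therefore
$$\|D_iD_j\theta(S)\|\le\tfrac12\big(\operatorname{avg}_k\|D_iD_j\theta(S\setminus k)\|^2\big)^{1/2}+O_L(\kappa/N).$$
Induction completes the proof. ∎

**Proof of Lemma A5.** Set $w_i=0$ throughout. For $k\notin S$, let
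$$U_{k,S}=I-\frac1mP\sum_{l\in I_k}w_l\dot\psi_l\,x_lx_l',$$
where $\dot\psi_l$ is evaluated at observation $l$ and the iterate $\theta(S)$. The gradient $p(S)$ of $Y$ with respect to $\theta(S)$ satisfies
$$p(\{1,\dots,L\})=\nabla f(\theta_{\rm out}),\qquad p(S)=\frac1{|S|+1}\sum_{k\notin S}U_{k,S}'\,p(S\cup k).$$
By the chain rule, the required function is
$$\ell_i(z)=-\sum_{S\ni k(i),\,|S|>T}\frac L{|S|}\,\{x'Pp(S)\}\,\psi_{\theta(S\setminus k(i))}(z).\tag{C.2}$$

Lemmas A1, A3 and A4 give the following w.o.p., for all $S$, $k\notin S$, $l\in I_k$ and $j$:

- The score of observation $l$ and its first three derivatives are at most $C\Gamma$, within distance one of its index at $\theta(S)$.
- $|x_l'D_j\theta(S)|\le C\Gamma^2N^{-1/2}$.
- $\|X_{I_k}\|^2/m\le CL$.

In particular, $\|U_{k,S}\|\le\Gamma^C$. So $p(S)$ and $p^{(j)}(S)$ have norms at most $\Gamma^{CT}$.

For a family $v=(v_j)$ in a Hilbert space, define
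$$\|v\|_\ast=\sqrt N\sup_{\sum_j|t_j|^2\le1}\Big\|\sum_jt_jv_j\Big\|.$$
This norm has three properties:

- $\sqrt N\max_j\|v_j\|\le\|v\|_\ast\le N\max_j\|v_j\|$.
- If $v_j=\beta_jx_j/N$ for scalars $\beta_j$, then $\|v\|_\ast\le C\max_j|\beta_j|$.
- Applying the same linear map to every $v_j$ multiplies $\|v\|_\ast$ by at most the norm of that map.

Write $DY$ for the family $(D_jY)_j$. The goal is $\|D\ell_i\|_\ast=N^{o(1)}$, which gives the second bound in (A.3) by duality.

*Forward recursion.* Taylor expansion of (2) gives
$$D_j\theta(S)=\operatorname*{avg}_{k\in S}U_{k,S\setminus k}D_j\theta(S\setminus k)+P\beta_jx_j/N+O(\Gamma^C/N),\qquad |\beta_j|\le C\Gamma.$$
The three properties and induction yield $\|D\theta(S)\|_\ast\le\Gamma^{CT}$. Linearizing $\nabla f$ gives the same bound for $Dp$ at the top level.

*Backward recursion.* Fix $S$ and $k\notin S$. Write $p=p(S\cup k)$, $U=U_{k,S}$ and $\lambda=1+\|Dp\|_\ast$. For $l\in I_k$, the vector $p^{(l)}$ does not depend on $z_l$. Hence w.o.p.
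$$|x_l'Pp^{(l)}|\le\Gamma^{CT},\qquad |x_l'Pp|\le|x_l'Pp^{(l)}|+C\sqrt N\|D_lp\|\le\Gamma^{CT}\lambda.$$

Now $D_j(U'p)=U'D_jp+(D_jU)'p^{(j)}$. If $j\in I_k$, then $D_j\theta(S)=0$, and the last term equals $-w_j\dot\psi_j(x_j'Pp^{(j)})x_j/m$. If $j\notin I_k$, it equals
$$-\Big\{\frac1m\sum_{l\in I_k}w_l\ddot\psi_l\,(x_l'Pp)\,x_lx_l'\Big\}D_j\theta(S)+O(\Gamma^{CT}\lambda/N).$$
The remainder comes from linearizing $\dot\psi_l$ and from replacing $p^{(j)}$ by $p$.

The matrix in braces does not depend on $j$ and has norm at most $\Gamma^{CT}\lambda$. Therefore $\|D(U'p)\|_\ast\le\Gamma^{CT}\lambda$, where $C$ does not depend on the level. Induction gives
$$\|Dp(S)\|_\ast\le\Gamma^{CT^2}=N^{o(1)}.$$

Finally, (C.2) has at most $2^L=N^{o(1)}$ terms. Each is an $L_4$-valued function of $(p(S),\theta(S\setminus k(i)))$ whose value and first two derivatives are $N^{o(1)}$. This gives the first bound in (A.3). Linearizing each term leaves a remainder of size $N^{-1+o(1)}$ for each $j$, so $\|D\ell_i\|_\ast=N^{o(1)}$. ∎
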